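\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\Rs{\mathcal{R}}
\def\Id{\mathcal{I}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks[4]

\begin{document}
\begin{frontmatter}
\title{Reachability and Persistent Excitation for All Parameter Sequences in a Polytope Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A condition used to obtain persistent excitation in adaptive tube model predictive control is that a discrete-time linear plant be reachable along every sequence of parameters in a polytope. We prove that this condition, with no prescribed horizon, is undecidable from rational data. This holds with one input, one parameter and a fixed state dimension, even for stable plants that are reachable along all constant sequences and all sequences of vertices. Hence no computable finite test by linear matrix inequalities is exact, and the horizon has no computable bound. Persistent excitation by injected noise along all sequences is decidable for one parameter and undecidable for two. Reachability is decidable if the nominal plant is right invertible from the input to the signals that the parameters multiply, and undecidable if the rank may fall short by one.
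\end{abstract}
\end{frontmatter}

\section{Introduction}
Adaptive Model Predictive Control (MPC) can improve its model only if the closed loop generates informative data. For set-membership estimators, persistent excitation (PE) and a tight disturbance bound give almost sure convergence \citep{Lu2021}, and convergence rates are known under related conditions \citep{Li2024}. A standard way to obtain PE is to inject noise at the input and rely on reachability to carry it to the regressor \citep{Green1986}.

\citet{Lu2023} build this mechanism into tube MPC. A tube contains the trajectories generated by every \emph{sequence} of parameters in the uncertainty polytope, and their closed loop PE result assumes that the plant is reachable along every such sequence (their Assumption~7). They offer the same property, for the disturbance input, as a sufficient condition for their Assumption~5(b). In both places they propose to check it with linear matrix inequalities (LMIs) at the vertices of the polytope. We ask whether any such test can be exact, and how long the noise may take to reach every state when the property holds.

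Earlier results suggest that an exact test might exist. For a constant parameter, a horizon equal to the state dimension suffices. For switching among finitely many modes the property is known as pathwise controllability. It is decidable, and the horizon is bounded in terms of the dimension and the number of modes \citep{Babaali2003}. Decidability also holds for data losses constrained by an automaton \citep{Jungers2018}, and for the related termination problem of programs with finitely many polynomial branches and equality guards \citep{Li2015}. All of these results concern a finite set of choices at each step.

The negative results closest to ours concern other properties. Several stability problems with polytopic uncertainty are NP-hard \citep{Vlassis2014}. Undecidability is known for controllability and mortality of piecewise affine systems \citep{Blondel1999,Blondel2001}, and for point-to-point reachability with nonconvex input sets \citep{Fijalkow2019}. In our problem the plant is linear, the input is unconstrained, the uncertainty is convex and no initial or target state is specified. To our knowledge its decidability has not been studied.

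We obtain the following results for rational data.
\begin{itemize}
\item Reachability along all parameter sequences is undecidable for $x_{t+1}=(A_0+\theta_tA_1)x_t+B_0u_t$ with $\theta_t\in[0,1]$, a scalar input and $1752$ states. Thus the problem is decidable for $\theta_t\in\{0,1\}$ and becomes undecidable on passing to the convex hull.
\item The PE condition of \citet{Lu2023}, if required along all parameter sequences, reduces to a linear algebraic test for one parameter. It is undecidable for two parameters, even for single-input finite impulse response plants of a fixed order.
\item Reachability along all sequences is decidable under a right invertibility condition, which holds for example if only $B$ is uncertain. With several inputs and parameters, allowing one uncertain entry in $A$ as well makes it undecidable.
\end{itemize}
These results do not preclude sufficient LMI conditions, and they do not affect the PE theorems of \citet{Lu2023} for a constant parameter.

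Section~\ref{sec:conditions} defines the two conditions and gives equivalent forms. Section~\ref{sec:undecidable} proves the first two results and Section~\ref{sec:decidable} proves the third. Section~\ref{sec:example} gives second-order examples.

\textit{Notation:} We write $\NN_{[a,b]}$ for the integers from $a$ to $b$, $\Id$ for an identity matrix, $\mathbf{1}$ for a vector of ones, $e_i$ for a coordinate vector and $[\theta]_i$ for a component of $\theta$. A polynomial is multi-affine if it has degree at most one in each variable. A weighted directed graph defines a matrix: an edge $i\to j$ of weight $c$ adds $c$ to the entry $(j,i)$.

\section{Reachability and excitation conditions}\label{sec:conditions}

This section introduces the model and uses compactness to relate conditions on finite windows to conditions on infinite sequences.

\subsection{Problem formulation}
Consider the plant
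\begin{gather}
x_{t+1}=A(\theta_t)x_t+B(\theta_t)u_t+Fw_t, \label{eq:sys}\\
(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i, \nonumber
\end{gather}
with $x_t\in\RR^{n_x}$ and $u_t\in\RR^{n_u}$. Here $\theta_0,\theta_1,\ldots$ is a deterministic sequence in a polytope $\Theta_0\subset\RR^p$. In decision problems all matrices and all vertices of $\Theta_0$ are rational. The reachable subspaces along a sequence are
\begin{equation}\label{eq:reach}
\Rs_0=\{0\},\qquad \Rs_{t+1}=A(\theta_t)\Rs_t+\im B(\theta_t).
\end{equation}
They do not change if $A$ is multiplied by a nonzero scalar, or replaced by $A_K=A+BK$.

The plant is \emph{reachable along the sequence} if $\Rs_N=\RR^{n_x}$ for some $N$. It is \emph{robustly reachable} if it is reachable along every sequence in $\Theta_0$. Its \emph{horizon} $N^\ast$ is the least $N$ such that $\Rs_N=\RR^{n_x}$ for every sequence, with $N^\ast=\infty$ if there is none.

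We use the theorem of \citet{Tarski1951} that first-order sentences built from polynomial inequalities over $\RR$, with algebraic coefficients, are decidable. In particular one can decide, for a \emph{given} $N$, whether $\Rs_N=\RR^{n_x}$ for every sequence.

\subsection{Uniform horizon}
\begin{lemma}\label{lem:horizon}
The following are equivalent.\\
(a). The plant is robustly reachable.\\
(b). $N^\ast<\infty$.\\
(c). There is no $z_0\neq0$ and sequence $\vartheta_k\in\Theta_0$ with
\begin{equation}\label{eq:dual}
z_{k+1}=A(\vartheta_k)^\top z_k,\qquad B(\vartheta_k)^\top z_k=0
\end{equation}
for all $k\geq0$.\\
Moreover, if the plant is reachable along all constant sequences, then $\Rs_t=\RR^{n_x}$ implies $\Rs_{t+1}=\RR^{n_x}$.
\end{lemma}

\textbf{Proof.}\hspace{1ex}Reachability along the constant sequence $\theta$ implies that $[A(\theta)\ B(\theta)]$ is onto, which gives the last statement. Under (a), the sets of sequences with $\Rs_N=\RR^{n_x}$ therefore form an increasing open cover of the compact space $\Theta_0^{\NN}$. This gives (b), and clearly (b) implies (a).

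A vector $z_0$ is orthogonal to $\Rs_N$ if and only if (\ref{eq:dual}) holds for $k<N$ with $\vartheta_k=\theta_{N-1-k}$. The sets of pairs $(z_0,\{\vartheta_k\})$ that satisfy $\norm{z_0}=1$ and (\ref{eq:dual}) for $k<N$ are compact and decrease with $N$. Their intersection is empty if and only if one of them is empty, so (b) and (c) are equivalent.
\qed

\subsection{Regressor with time-varying parameters}
Let $u_t=Kx_t+s_t$, where $\{s_t\}$ and $\{w_t\}$ are mutually independent i.i.d.\ sequences with zero mean and positive definite covariances. The regressor is
\[
\Phi_t=\begin{bmatrix}A_1x_t+B_1u_t&\cdots&A_px_t+B_pu_t\end{bmatrix}.
\]
We call $N_u\geq1$ a \emph{PE window} if, for some $\epsilon>0$,
\begin{equation}\label{eq:pe}
\sum_{k=0}^{N_u-1}\EE\bigl[\Phi_k^\top\Phi_k\bigr]\succeq\epsilon\Id
\end{equation}
for every $x_0$ and every sequence in $\Theta_0$. The plant is \emph{robustly exciting} if it has a PE window. This is the PE condition in expectation of \citet{Lu2023}, imposed along all the sequences that a tube must cover.

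Let $A_{K,i}=A_i+B_iK$, and for $v\in\RR^p$ let $A_K[v]=\sum_{i=1}^pA_{K,i}[v]_i$ and $B[v]=\sum_{i=1}^pB_i[v]_i$. Let $\Rs^F_k$ be the subspaces (\ref{eq:reach}) of the pair $(A_K,[B\ F])$.

\begin{lemma}\label{lem:pe}
$N_u$ fails to be a PE window if and only if some $v\neq0$ and some sequence in $\Theta_0$ satisfy
\begin{equation}\label{eq:notpe}
B[v]=0,\qquad A_K[v]\,\Rs_k^F=\{0\}
\end{equation}
for all $k<N_u$. The plant fails to be robustly exciting if and only if some $v\neq0$ and some sequence satisfy (\ref{eq:notpe}) for all $k\geq0$.
\end{lemma}

\textbf{Proof.}\hspace{1ex}With $\tilde x_k=x_k-\EE x_k$ we have
\begin{align*}
\EE\norm{\Phi_kv}^2={}&\norm{A_K[v]\EE x_k}^2+\EE\norm{A_K[v]\tilde x_k}^2\\
&+\EE\norm{B[v]s_k}^2 .
\end{align*}
Only the first term depends on $x_0$, and it is zero for $x_0=0$. The covariance of $\tilde x_k$ has range $\Rs_k^F$, so the other terms vanish exactly when (\ref{eq:notpe}) holds. They are continuous on the compact set of sequences and unit vectors $v$, which proves the first claim. The second follows by intersecting their compact zero sets.
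\qed

If $(A_1,B_1),\ldots,(A_p,B_p)$ are linearly independent, Lemma~\ref{lem:pe} shows that a robustly reachable plant has the PE window $N^\ast+1$. For a constant parameter $N^\ast\leq n_x$, and this recovers \citet[Theorem~3]{Lu2023}.

\section{Undecidability of the conditions}\label{sec:undecidable}

Call a deterministic one-tape Turing machine \emph{immortal} if it runs forever from some state and some two-sided infinite tape with arbitrary contents. \citet{Hooper1966} proved that immortality is undecidable. We translate it into affine relations of fixed size, then into one scalar recurrence, and finally into a plant.

\subsection{Affine relations of fixed size}
Coding a tape by two real numbers, and combining this with Hooper's theorem, follows \citet{Koiran1994} and \citet{Blondel2001}. To keep the number of relations fixed we store the transition table by G\"odel's device of coprime integers.

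\begin{lemma}\label{lem:affine}
From a Turing machine one can compute rational affine maps $R_1,\ldots,R_6:\RR^7\times\RR^7\to\RR^8$ such that the machine is immortal if and only if there are $\xi_i\in[0,1]^7$ and $m_i\in\NN_{[1,6]}$ with
\begin{equation}\label{eq:chain}
R_{m_i}(\xi_i,\xi_{i+1})=0\qquad\text{for all }i\geq0 .
\end{equation}
\end{lemma}

\textbf{Proof.}\hspace{1ex}For a large enough integer $\kappa$, code the tape symbols by even numbers in $\NN_{[0,\kappa-1]}$ and the pairs (state, scanned symbol) by numbers $q\in\NN_{[0,\kappa-1]}$. Regard the half-tapes on either side of the head as stacks. A right move pushes the written symbol $a$ on the left stack, pops a symbol $b$ from the right stack and changes $q$ to $q'$. Let $\mathcal T_+$ be the set of quadruples $(q,a,b,q')$ of legal right moves. Define $\mathcal T_-$ likewise for left moves. Put
\[
g(q,a,b,q')=1+(\kappa^4)!\,(1+q+\kappa a+\kappa^2b+\kappa^3q')
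\]
and let $\Pi_\pm$ be the product of $g$ over $\mathcal T_\pm$. A prime dividing the values of $g$ at two points of $\NN_{[0,\kappa-1]}^4$ would divide their difference, hence $(\kappa^4)!$, hence $1$. So these values are pairwise coprime, and such a point belongs to $\mathcal T_\pm$ if and only if its value divides $\Pi_\pm$.

Let $\xi=(l,r,q,a,b,q',\sigma)$ range over the box $l,r\in[0,1]$, $q,a,b,q'\in[0,\kappa-1]$, $\sigma\in[0,\max\{\Pi_+,\Pi_-\}]$. We allow six steps $\xi\mapsto\xi^+$, in which variables that are not mentioned keep their values.
\begin{itemize}
\item Steps 1--3 require $\sigma=0$ and add $1$ to $a$, $b$ or $q'$.
\item Step 4 adds $g(q,a,b,q')$ to $\sigma$.
\item Step 5 requires $\sigma=\Pi_+$, sets $l^+=(a+l)/\kappa$, $r^+=\kappa r-b$ and $q^+=q'$, and resets $a,b,q',\sigma$ to $0$.
\item Step 6 is step 5 with $\Pi_-$ in place of $\Pi_+$ and with $l$ and $r$ exchanged.
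\end{itemize}
Each step is given by at most eight affine equations. Rescaling the box to $[0,1]^7$ defines $R_1,\ldots,R_6$.

An infinite run of the machine gives an infinite sequence of steps. Indeed, represent a stack $a_1,a_2,\ldots$ by $\sum_ja_j\kappa^{-j}$. For each move, build its quadruple by steps 1--3, repeat step 4 until $\sigma=\Pi_\pm$, and apply step 5 or 6.

Conversely, take an infinite sequence of steps in the box. Steps 1--4 increase $a+b+q'+\sigma$ by at least $1$, so steps 5 and 6 occur infinitely often. After the second occurrence, $q,a,b,q'$ are integers. Steps 1--3 cannot follow step 4 until $\sigma$ is reset. At each later occurrence of step 5 or 6, $\sigma$ is therefore a multiple of $g$, and the quadruple is a legal move.

If a stack has the value $(a+y)/\kappa$ left by a push, with $y\in[0,1]$, and a pop of $b$ leaves $y'\in[0,1]$, then $a+y=b+y'$. Since $a$ and $b$ are even, $a=b$ and $y=y'$. By induction, each pop returns the most recent unmatched push on its stack, if there is one. Write the symbols of the remaining pops, in order, on the corresponding half-tape, and fill any other cells arbitrarily. The machine runs forever from this tape.
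\qed

\subsection{A single recurrence}
A plant with one input imposes only one equation per time step in (\ref{eq:dual}). We therefore merge all the constraints of Lemma~\ref{lem:affine} into one recurrence for a sequence $\eta_k=(\nu_k,\mu_k,\chi_k)\in[0,1]^3$, $k\geq0$. The data are stored in $\chi$, and $\mu$ is a train of pulses whose gaps select the relations $R_m$. The sequence $\nu$ announces $\mu$ in advance. It allows the newest variable to have coefficient $1$, which the plant in Section~\ref{sec:main} needs, without being determined by the earlier values of $\mu$ and $\chi$.

\begin{lemma}\label{lem:recurrence}
From a Turing machine one can compute rational affine functions $c_i$, $c_{i,\lambda}$ on $\RR^3$ such that, with
\begin{align}
P_k={}&\mu_{k+180}-\nu_k+\sum_{i=-402}^{-1}c_i(\eta_{k+i})\nonumber\\
&+\sum_{i=-402}^{-1}\,\sum_{\lambda=1}^{180}c_{i,\lambda}(\eta_{k+i})\,\mu_{k+i+\lambda},\label{eq:P}
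\end{align}
the recurrence $P_k=0$, $k\geq402$, has a solution in $[0,1]^3$ if and only if the machine is immortal. No such solution is constant, and none has all its values in $\{0,1\}^3$.
\end{lemma}

\textbf{Proof.}\hspace{1ex}\emph{Construction.} Let $\Gamma_m=75+15m$ for $m\in\NN_{[1,6]}$, so that $90\leq\Gamma_m\leq165$ and $\sum_m\Gamma_m=765$. Call $t$ a pulse if $\mu_t=1$. Define
\begin{align*}
U_k&=\nu_k(1-\mu_{k+180})+(1-\nu_k)\mu_{k+180},\\
V_k&=1-\sum_{m=1}^6\sum_{j=0}^{\Gamma_m-1}\mu_{k-j}\mu_{k-j+\Gamma_m}+765\sum_{(t,t')}\mu_t\mu_{t'},
\end{align*}
where the last sum is over $k-165\leq t<t'\leq k+165$ with $t'-t<90$. Then $|\mu_{k+180}-\nu_k|\leq U_k\leq1$, and $U_k=0$ if and only if $\nu_k=\mu_{k+180}\in\{0,1\}$.

Suppose that $\mu$ is binary. If the last sum in $V_k$ is nonzero, then $V_k\geq1$. If it is zero, two pulses in the window at distance $\Gamma_m<180$ are consecutive. The double sum then equals $1$ if there are consecutive pulses $t\leq k<t'$ with $t'-t\in\{\Gamma_1,\ldots,\Gamma_6\}$, and equals $0$ otherwise. Thus $V_k\geq0$ for binary $\mu$. Since $V_k$ is multi-affine, $V_k\geq0$ for all $\mu$ with values in $[0,1]$.

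Next define the blocks
\begin{align*}
X_t&=(\chi_{t-180},\ldots,\chi_{t-174})\in\RR^7,\\
Y_t&=(\chi_{t-173},\ldots,\chi_{t-166})\in\RR^8 .
\end{align*}
Choose a rational $\delta>0$ with $\norm{\delta R_m}_\infty\leq\frac12$ on $[0,1]^{14}$ for all $m$, and consider the equations
\begin{equation}\label{eq:data}
\begin{aligned}
Y_t&=\tfrac12\mathbf1,\\
Y_{t+\Gamma_m}&=\tfrac12\mathbf1+\delta R_m(X_t,X_{t+\Gamma_m}),\quad m\in\NN_{[1,6]}.
\end{aligned}
\end{equation}
Write these as $g_j(t)=0$, $j\in\NN_{[1,56]}$, where $g_j(t)$ is an affine function of $\chi_{t-180},\ldots,\chi_{t-1}$. Put
\begin{align*}
G_k&=\textstyle\sum_{j=1}^{56}\mu_{k-j}\,g_j(k-j),\\
Q_k&=2U_k+V_k+G_k-G_{k-1},\\
P_k&=\mu_{k+180}-\nu_k+Q_{k-165}.
\end{align*}
$Q_k$ is a sum of terms $c(\eta_{k+i})$ and $c(\eta_{k+i})\mu_{k+i+\lambda}$ with $c$ affine, $-237\leq i\leq164$ and $1\leq\lambda\leq180$. Hence $P_k$ has the form (\ref{eq:P}).

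\emph{An immortal machine gives a solution.} Take $\xi_i,m_i$ satisfying (\ref{eq:chain}). Put pulses at $t_0=180$ and $t_{i+1}=t_i+\Gamma_{m_i}$, let $\mu$ be zero elsewhere, and let $\nu_k=\mu_{k+180}$. Set $X_{t_0}=\xi_0$, $Y_{t_0}=\frac12\mathbf1$ and, for all $i$ and $m$,
\[
X_{t_i+\Gamma_m}=\xi_{i+1},\qquad Y_{t_i+\Gamma_m}=\tfrac12\mathbf1+\delta R_m(\xi_i,\xi_{i+1}).
\]
The initial blocks occupy positions $0,\ldots,14$ of $\chi$, and those with index $i$ occupy $t_i-90,\ldots,t_i-1$. These ranges are disjoint. Let $\chi$ be zero elsewhere. By (\ref{eq:chain}) we have $Y_{t_{i+1}}=\frac12\mathbf1$, so (\ref{eq:data}) holds at every pulse. Hence $U_k$, $V_k$, $G_k$ and $P_k$ vanish for all large $k$. Deleting an initial segment gives a solution.

\emph{A solution gives an immortal machine.} Sum $P_k=0$ over $402\leq k\leq N$. The terms in $G$ telescope and $\mu_{k+180}-\nu_k\geq-U_k$, so
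\[
\sum_{k=237}^{N-165}(U_k+V_k)\leq165+2\sup_k|G_k|<\infty .
\]
Therefore $U_k\to0$ and $V_k\to0$. By compactness, some sequence of shifts of $\eta$, by amounts tending to infinity, converges pointwise to a sequence indexed by $\ZZ$. For this limit $P_k=U_k=V_k=0$ for all $k$.

In the limit $\mu$ is therefore binary, its pulses continue indefinitely in both directions, and every gap is some $\Gamma_m$. Also $\nu_k=\mu_{k+180}$, so $P_k=0$ shows that $G_k$ is constant. Gaps exceed $56$, so at a pulse $t$ we have $G_t=0$ and $G_{t+j}=g_j(t)$ for $j\in\NN_{[1,56]}$. Thus (\ref{eq:data}) holds at every pulse. If $t$ and $t+\Gamma_m$ are consecutive pulses, comparing their equations for $Y_{t+\Gamma_m}$ gives $R_m(X_t,X_{t+\Gamma_m})=0$. The blocks $X_t$ at successive pulses satisfy (\ref{eq:chain}), and the machine is immortal.

Finally, in the limit $\mu$ is not constant and $\chi$ takes the value $\frac12$. The original solution was therefore neither constant nor $\{0,1\}^3$-valued.
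\qed

\subsection{Reachability with one input and one parameter}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n_x=1752$, $n_u=p=1$, $B_1=0$ and $\Theta_0=[0,1]$. No algorithm decides robust reachability from the rational matrices $A_0,A_1,B_0$. This remains true for plants that are known to satisfy $\norm{A(\theta)}\leq\frac12$ on $\Theta_0$ and to be reachable along all constant sequences and all sequences in $\{0,1\}$.
\end{theorem}

\textbf{Proof.}\hspace{1ex}Given a Turing machine, take $P_k$ from Lemma~\ref{lem:recurrence}.

\emph{A plant with three parameters.} Define $\hat A(\eta)$ by a graph on the $583$ line nodes $-402,\ldots,180$ and one further node $h$. The basic edges have weight $1$. They are $i\to i+1$ for $i<180$, and $h\to h$. The extra edges are
\[
\begin{array}{ll}
180\to h&\text{with weight }\mu,\\
0\to h&\text{with weight }-\nu,\\
i\to h&\text{with weight }c_i(\eta),\\
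i\to181-\lambda\quad&\text{with weight }c_{i,\lambda}(\eta),
\end{array}
\]
for $-402\leq i\leq-1$ and $1\leq\lambda\leq180$. Let $\hat B=e_{-402}$. The subspace $\Rs_N$ is spanned by the responses at time $N$ to unit impulses applied at times $0,\ldots,N-1$.

Consider the impulse applied at time $k-403$, where $k\geq403$. Along basic edges it reaches node $i$ at time $k+i$. If it leaves node $i$ by the edge to $181-\lambda$, it must then follow basic edges to node $180$, which it reaches at time $k+i+\lambda$. That path contributes $c_{i,\lambda}(\eta_{k+i})\mu_{k+i+\lambda}$ to node $h$. The other paths to $h$ contribute the other terms of (\ref{eq:P}). The response is therefore $P_ke_h$ at all times from $k+181$ onwards.

Every extra edge between line nodes advances by at least two nodes. So at time $k+i$, for $-402\leq i\leq180$, the response is $1$ at node $i$ and $0$ at all lower nodes. For $N\geq583$ the responses to the last $583$ impulses thus form a unit triangular matrix on the line nodes, and all older responses are of the form $P_ke_h$. For smaller $N$ we have $\dim\Rs_N<584$. It follows that $(\hat A,\hat B)$ is reachable along $\eta_0,\eta_1,\ldots$ if and only if $P_k\neq0$ for some $k\geq403$. Equivalently, $\eta_1,\eta_2,\ldots$ is not a solution of the recurrence. In that case $\Rs_N=\RR^{584}$ for all large $N$.

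\emph{Factorization.} Let $S$ be the matrix of the basic edges. Then
\[
\hat A(\eta)=S(\Id+W_0+\nu W_1+\mu W_2+\chi W_3),
\]
where $W_0+\nu W_1+\mu W_2+\chi W_3$ is the matrix of the extra edges after each target $j\neq h$ is replaced by $j-1$. The $W_i$ are strictly triangular, and their ranges lie in the span of $e_0,\ldots,e_{179},e_h$. The only extra edge leaving these nodes has weight $-\nu$, so $W_0$, $W_2$ and $W_3$ vanish on this span. Hence $\hat A(\eta)=M_3(\chi)M_2(\mu)M_1(\nu)$, where
\begin{gather*}
M_1(\theta)=\Id+\theta W_1,\qquad M_2(\theta)=\Id+\theta W_2,\\
M_3(\theta)=S(\Id+W_0+\theta W_3),
\end{gather*}
and $M_1(\theta)$, $M_2(\theta)$ are invertible.

\emph{A plant with one parameter.} We use the cyclic reformulation of periodic systems \citep[see][]{Bittanti2000}:
\begin{equation}\label{eq:cyclic}
A(\theta)=\begin{bmatrix}0&0&M_3(\theta)\\M_1(\theta)&0&0\\0&M_2(\theta)&0\end{bmatrix},\quad
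B_0=\begin{bmatrix}\hat B\\0\\0\end{bmatrix}.
\end{equation}
Start from $x_0=0$ with no disturbance, and let $y_t$ be the first block of $x_t$. With $y_t=0$ and $\theta_t=0$ for $t<0$, we have
\[
y_{t+3}=\hat A(\theta_t,\theta_{t+1},\theta_{t+2})\,y_t+\hat Bu_{t+2},\qquad t\geq-2 .
\]
The residue classes of $t$ modulo $3$ thus give three copies of $(\hat A,\hat B)$ driven by disjoint sets of inputs. The blocks of $x_t$ are $y_t$ and invertible images of $y_{t-1}$ and $y_{t-2}$. So (\ref{eq:cyclic}) is reachable along $\{\theta_t\}$ if and only if each copy is reachable along its own sequence of triples.

Any sequence in $[0,1]^3$ can be supplied to the copy that starts at $t=0$. By Lemma~\ref{lem:recurrence}, (\ref{eq:cyclic}) is therefore robustly reachable if and only if the machine is not immortal. By the last statement of that lemma, it is always reachable along constant and $\{0,1\}$-valued sequences. Multiplying $A$ by a small positive rational gives $\norm{A(\theta)}\leq\frac12$ without changing any $\Rs_t$. Hooper's theorem completes the proof.
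\qed

\begin{corollary}\label{cor:main}
In the class of plants of Theorem~\ref{thm:main}:\\
(a). No algorithm constructs from the data a finite system of LMIs, or of polynomial inequalities, with algebraic coefficients, whose feasibility is equivalent to robust reachability.\\
(b). No computable function of the data bounds $N^\ast$ for all robustly reachable plants.\\
(c). Some plant is reachable along every periodic sequence but is not robustly reachable.
\end{corollary}

\textbf{Proof.}\hspace{1ex}If (a) or (b) failed, Tarski's theorem and Lemma~\ref{lem:horizon} would decide robust reachability. For (c), consider a sequence of period $\tau$. The subspaces $\Rs_{j\tau}$ are the reachable subspaces of a time-invariant pair. With the last statement of Lemma~\ref{lem:horizon}, this shows that the plant is reachable along the sequence if and only if $\Rs_{n_x\tau}=\RR^{n_x}$. For $\tau=1,2,\ldots$ we can therefore test whether $N^\ast\leq\tau$, and whether reachability fails along some sequence of period $\tau$. If (c) failed, this procedure would always stop and decide robust reachability.
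\qed

\begin{remark}
A rate bound on the parameter does not restore decidability. Insert $d-1$ identity factors before each $M_i$ in the cycle (\ref{eq:cyclic}), so that $n_x=1752d$. Each copy of $(\hat A,\hat B)$ then reads only every $d$th value of $\theta_t$. By linear interpolation, a plant of this form is either robustly reachable or unreachable along a sequence with $|\theta_{t+1}-\theta_t|\leq1/d$.
\end{remark}

\begin{remark}
Since the input matrix in (\ref{eq:cyclic}) is constant, Theorem~\ref{thm:main} applies also to the pair $(A_K(\theta_t),F)$. By Lemma~\ref{lem:horizon}(c), it also shows that observability under every input sequence in $[0,1]$ is undecidable for discrete-time bilinear systems with one input and one output.
\end{remark}

\subsection{Persistent excitation}
Reachability is not necessary for PE, so (\ref{eq:pe}) needs a separate argument. We first rewrite the recurrence for a scalar sequence.

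\begin{lemma}\label{lem:scalar}
Let $\ell=9\cdot583$. From a Turing machine one can compute rational multi-affine polynomials $T_1,T_2$ in $\ell$ variables such that
\begin{equation}\label{eq:T}
T_i(\alpha_{k+1},\ldots,\alpha_{k+\ell})=0,\qquad i=1,2,\quad k\geq0,
\end{equation}
has a solution in $[0,1]$ if and only if the machine is immortal. No such solution is constant.
\end{lemma}

\textbf{Proof.}\hspace{1ex}Regard (\ref{eq:P}) as a multi-affine polynomial $P$ in $583$ consecutive triples. Let $\gamma_k=\alpha_{k+1}\alpha_{k+2}$ and $\omega_k=(\alpha_{k+4},\alpha_{k+6},\alpha_{k+8})$. Take as (\ref{eq:T}) the equations
\[
\sum_{j=0}^8\gamma_{k+j}=1,\qquad \gamma_k\,P(\omega_k,\omega_{k+9},\ldots,\omega_{k+9\cdot582})=0 .
\]
The first makes $\gamma$ periodic with period $9$, with $\gamma_{k_0}\neq0$ for some $k_0$. The second then makes $\omega_{k_0},\omega_{k_0+9},\ldots$ a solution in Lemma~\ref{lem:recurrence}, so $\alpha$ is not constant. Conversely, given a solution in Lemma~\ref{lem:recurrence}, concatenating the words $(1,1,0,\nu_j,0,\mu_j,0,\chi_j,0)$ for $j\geq0$ solves (\ref{eq:T}).
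\qed

For $J\subseteq\NN_{[1,\ell]}$, let $T_{i,J}$ denote the coefficient in $T_i$ of the product of the variables with indices in $J$.

\begin{theorem}\label{thm:pe}
(a). Let $p=1$. The plant is robustly exciting if and only if $B_1\neq0$ or $A_{K,1}A_{K,0}^j[B_0\ F]\neq0$ for some $j\in\NN_{[0,n_x-1]}$. In that case $n_x+1$ is a PE window.\\
(b). Let $p=2$, $n_u=1$, $\Theta_0=[0,1]^2$ and $K=0$. For a certain fixed $n_x$ it is undecidable whether the plant is robustly exciting, and the least PE window has no computable bound. This holds even for finite impulse response plants that satisfy (\ref{eq:pe}), for some $N_u$ and $\epsilon$, along each constant sequence.
\end{theorem}

\textbf{Proof.}\hspace{1ex}(a). If $B_1\neq0$, every $N_u$ is a PE window by Lemma~\ref{lem:pe}. Otherwise let $\mathcal N_k$ be the $k$-step reachable subspace of $(A_{K,0},[B_0\ F])$. If $\Rs_k^F=\mathcal N_k$ and $A_{K,1}\mathcal N_k=\{0\}$, then $\Rs^F_{k+1}=\mathcal N_{k+1}$ for every $\theta_k$. So along every sequence, the first $k$ with $A_{K,1}\Rs_k^F\neq\{0\}$ is the first $k$ with $A_{K,1}\mathcal N_k\neq\{0\}$. If it exists, it is at most $n_x$. Now apply Lemma~\ref{lem:pe}.

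(b). Define $A(\theta)$ by the following acyclic graph. For each $J\subseteq\NN_{[1,\ell]}$ a separate path of $\ell$ edges leaves a root node $0$. Its $j$th edge has weight $[\theta]_1$ if $j\in J$, and weight $1$ otherwise. For $i=1,2$, the end of this path is joined to a node $o_i$ by an edge of weight $T_{i,J}$, and $o_i$ is joined to a terminal node $o_i'$ by an edge of weight $[\theta]_2$. Let $B(\theta)=F=e_0$. The number of nodes does not depend on the machine.

The ranges of $A_1$ and $A_2$ lie in complementary coordinate subspaces, and $A_1e_0\neq0$. So (\ref{eq:notpe}) with $k=1$ forces $[v]_1=0$. For such $v\neq0$, (\ref{eq:notpe}) holds for all $k$ if and only if every impulse response vanishes at $o_1$ and $o_2$ at all times. Put $\alpha_t=[\theta_t]_1$. The response at $o_i$ to an impulse at time $k$ is $T_i(\alpha_{k+1},\ldots,\alpha_{k+\ell})$ at time $k+\ell+2$, and is zero at other times. By Lemmas~\ref{lem:pe} and~\ref{lem:scalar}, the plant is robustly exciting if and only if the machine is not immortal.

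The claim about constant sequences follows in the same way, with $\Theta_0$ replaced by a point. Finally, Lemma~\ref{lem:pe} and Tarski's theorem decide whether a given $N_u$ is a PE window. A computable bound would therefore decide the problem.
\qed

\section{A decidable class}\label{sec:decidable}

Any plant (\ref{eq:sys}) can be written as
\begin{equation}\label{eq:lft}
[A(\theta)\ \ B(\theta)]=[A_0\ \ B_0]+H(\theta)\,[C\ \ D],
\end{equation}
where $H$ is linear in $\theta$ and $Cx+Du\in\RR^{n_y}$ collects the signals that the parameters multiply. Let
\[
Z(\zeta)=D+C(\zeta\Id-A_0)^{-1}B_0
\]
be the nominal transfer matrix to these signals, with rank taken over the field of rational functions.

We use two facts about algebraic numbers $\lambda_1,\ldots,\lambda_d$ of modulus $1$. Let $\Lambda$ be the lattice of $m\in\ZZ^d$ with $\prod_i\lambda_i^{m_i}=1$. A basis of $\Lambda$ is computable \citep{Masser1988}. By Kronecker's theorem, the closure of $\{(\lambda_1^k,\ldots,\lambda_d^k):k\geq0\}$ is the set of $\omega$ in the unit torus with $\prod_i\omega_i^{m_i}=1$ for all $m\in\Lambda$. \citet{DCosta2021} use these facts in a similar way to decide whether all orbits of a linear map escape a compact semialgebraic set.

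\begin{theorem}\label{thm:decidable}
(a). Robust reachability is decidable for plants (\ref{eq:lft}) with $\rank Z=n_y$. This includes all plants in which $A$ does not depend on $\theta$.\\
(b). It is undecidable for plants with $\rank Z=n_y-1$. This holds for certain fixed $n_x$, $n_u$ and $p$, with $\Theta_0$ a cube and only one entry of $A$ depending on $\theta$.
\end{theorem}

\textbf{Proof.}\hspace{1ex}(a). If $A$ is constant we may take $C=0$ and $D=\Id$, so that $\rank Z=n_y$. In general, (\ref{eq:dual}) reads
\begin{equation}\label{eq:zero}
z_{k+1}=A_0^\top z_k+C^\top v_k,\qquad 0=B_0^\top z_k+D^\top v_k,
\end{equation}
with $v_k=H(\vartheta_k)^\top z_k$. Let $\mathcal V$ be the subspace of those $z_0$ for which (\ref{eq:zero}) has an infinite solution with unconstrained $v_k$. It is obtained in at most $n_x$ steps from the standard recursion that starts at $\mathcal V_0=\RR^{n_x}$ and lets $\mathcal V_{j+1}$ consist of the $z$ from which one step of (\ref{eq:zero}) leads into $\mathcal V_j$.

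If $z_0=0$, then $Z(\zeta)^\top\sum_kv_k\zeta^{-k}=0$ as a formal series, and the rank condition gives $v_k=0$ for all $k$. Hence every infinite solution has $v_k=Lz_k$ and $z_{k+1}=Mz_k$, for computable rational linear maps $L$ on $\mathcal V$ and $M:\mathcal V\to\mathcal V$. By Lemma~\ref{lem:horizon}, robust reachability fails if and only if the orbit under $M$ of some $z\neq0$ stays in
\[
\mathcal C=\{z\in\mathcal V: Lz=H(\theta)^\top z\text{ for some }\theta\in\Theta_0\}.
\]
This set is closed, semialgebraic and invariant under scaling.

For $\rho\geq0$ let $\mathcal E_\rho$ be the set of real vectors in the span of the complex eigenvectors of $M$ whose eigenvalues have modulus $\rho$. We claim that $z$ may be chosen in some $\mathcal E_\rho$. If the orbit reaches $0$, its last nonzero point lies in $\mathcal E_0$. Otherwise the Jordan form gives
\[
M^kz=k^j\rho^k\bigl(M_\rho^kw+o(1)\bigr)
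\]
for some $j\geq0$, $\rho>0$ and nonzero $w\in\mathcal E_\rho$, where $M_\rho$ is the restriction of $M/\rho$ to $\mathcal E_\rho$. Since $M_\rho$ is diagonalizable with eigenvalues of modulus $1$, there are $k_i\to\infty$ with $M_\rho^{k_i}\to\Id$. Rescaling $M^{k_i+k}z$ and letting $i\to\infty$ gives $M_\rho^kw\in\mathcal C$ for every $k\geq0$. This proves the claim.

It remains to test whether $\mathcal C\cap\ker M\neq\{0\}$ and, for each of the finitely many eigenvalue moduli $\rho>0$, whether some nonzero $w\in\mathcal E_\rho$ satisfies $\mathcal G_\rho w\subseteq\mathcal C$. Here $\mathcal G_\rho$ is the closure of $\{M_\rho^k:k\geq0\}$. The two facts above, applied in an eigenbasis, give a computable semialgebraic description of $\mathcal G_\rho$. Tarski's theorem then decides each test.

(b). Take $T_1,T_2$ from Lemma~\ref{lem:scalar}. The parameter has components $\alpha\in[0,1]$ and $\beta_J\in[0,1]$, one for each nonempty $J\subseteq\NN_{[1,\ell]}$. Put $\beta_\emptyset=1$. Define $A$ on the nodes $1,\ldots,\ell,h$ by edges $i\to i+1$ for $i<\ell$ and $h\to h$ of weight $1$, and an edge $\ell\to h$ of weight $\alpha$. Let $B$ have the columns
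\begin{align*}
&\beta_{J\setminus\{\lambda\}}e_{\ell+1-\lambda}-\beta_Je_h,&&J\neq\emptyset,\ \lambda=\max J,\\
&\textstyle\bigl(\sum_JT_{i,J}\beta_J\bigr)e_h,&&i=1,2 .
\end{align*}
The signals in (\ref{eq:lft}) are $[x]_\ell$ and the components of $u$, so $n_y=n_u+1$ and $\rank Z=n_u$.

The responses to impulses at time $k$ eventually equal $e_h$ multiplied by
\[
\beta_{J\setminus\{\lambda\},k}\,\alpha_{k+\lambda}-\beta_{J,k}\qquad\text{or}\qquad\textstyle\sum_JT_{i,J}\beta_{J,k},
\]
respectively. The columns with $|J|=1$ span a complement of $e_h$. So if one of these numbers is nonzero, the plant is reachable along the sequence. If they all vanish, the free response from each vector of each $\Rs_t$ is eventually zero, and hence $e_h\notin\Rs_t$ for all $t$. They all vanish if and only if $\beta_{J,k}=\prod_{\lambda\in J}\alpha_{k+\lambda}$ for all $J,k$ and $\alpha$ solves (\ref{eq:T}). Lemma~\ref{lem:scalar} and Hooper's theorem complete the proof.
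\qed

\section{Examples}\label{sec:example}

Exact LMI tests of fixed size already fail with two states. Let $A$ be the rotation through an angle $\varphi$, and let
\[
B(\theta)=[1\ \ \theta]^\top,\qquad|\theta|\leq\tan\psi,\qquad0<\psi<\pi/2 .
\]
In (\ref{eq:dual}) the line orthogonal to $z_k$ turns through $-\varphi$ at each step and must stay within an angle $\psi$ of the first axis. This is impossible if $\varphi/\pi$ is irrational. If $\varphi/\pi$ has denominator $q$ in lowest terms, the orbit consists of $q$ equally spaced lines, and robust reachability fails exactly when $2\psi\geq\pi(1-1/q)$.

The data $(\cos\varphi,\sin\varphi,\tan\psi)$ for which it fails therefore project onto a countably infinite subset of the circle. They do not form a semialgebraic set, so no fixed system of LMIs that depends polynomially on the data describes them. Theorem~\ref{thm:decidable}(a) nevertheless decides each rational instance. For $\varphi=\pi/2$ and $\Theta_0=[-2,2]$ we have $\det[B(\theta_1)\ \ AB(\theta_0)]=1+\theta_0\theta_1$. The plant is thus reachable along all constant sequences and all sequences of vertices, but not along $1,-1,1,-1,\ldots$

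A short horizon can still certify robust reachability in particular cases. Consider the second-order plant of \citet[Sec.~4]{Lu2023}. On its parameter set,
\begin{gather*}
|A_{11}|\leq0.557,\quad A_{12}\geq0.181,\quad|A_{21}|\leq0.181,\\
|A_{22}|\leq0.665,\quad|[B]_1|\leq0.04,\quad0.446\leq[B]_2\leq0.554 .
\end{gather*}
The vector $y=A(\theta_1)B(\theta_0)$ therefore has $[y]_1\geq0.058$ and $|[y]_2|\leq0.376$, and
\[
\det[y\ \ B(\theta_1)]\geq0.058\cdot0.446-0.376\cdot0.04>0.01 .
\]
That plant is robustly reachable with $N^\ast=2$, which agrees with the window $N_u=3$ used there.

\section{Conclusions}
Reachability along all parameter sequences in a polytope is undecidable, even with one input and one parameter. Persistent excitation along all sequences is decidable with one parameter and undecidable with two. An adaptive MPC design that relies on these properties should therefore prescribe the horizon, use a sufficient test, or exploit structure such as right invertibility. The dimensions in our constructions are large and have not been optimized, and we leave open the smallest state dimension at which either problem is undecidable.

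\end{document}
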